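\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hp}{\hat\phi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Continuum-marginal optimal transport from samples:\\
a sharp threshold for chained matchings}
\author{Claude}
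\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuum-marginal optimal transport assigns a least-action flow to a curve of
densities. The basic way to estimate this flow is to observe $N$ independent
points at each of $M+1$ times, match consecutive snapshots optimally, and
compose the matchings. We determine when this works. For a smooth positive
curve on the torus of dimension $d\ge3$, sampling contributes a mean squared
trajectory error of exact order $\min\{1,MN^{-2/d}\}$. As $M,N\to\infty$, the
estimator is therefore consistent if and only if $M=o(N^{2/d})$, although its
velocities already diverge when $M\gg N^{1/d}$. When $M\gg N^{2/d}$, the
inferred initial and final positions become independent. In dimension two the
same holds up to logarithms. The main tool is a Poincar\'e inequality for the
optimal matching of two random point clouds.
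\end{abstract}

\section{Introduction}

A curve of probability measures $\mu_t=p(t,x)\,dx$, $0\le t\le1$, does not say
how individual particles move. Continuum-marginal optimal transport
\citep{Mikami,Nakano} selects the motion of least kinetic energy:
\begin{equation}\tag{$P$}\label{P}
 \text{minimize }\int_0^1\!\!\int|u|^2p\,dx\,dt
 \quad\text{subject to}\quad \partial_tp+\dv(pu)=0 .
\end{equation}
For a smooth positive curve, the flow of the minimizer is the limit of
compositions of optimal maps between consecutive marginals, as the time step
tends to zero.

\paragraph{From a continuum of marginals to sampled snapshots.}
In applications each marginal is replaced by a finite sample, and the samples
at different times are unrelated. The sample version of the construction above
matches each snapshot optimally to the next and follows the matches. This is
the exact solution of the discrete multi-marginal problem. It is also the
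balanced, unregularized form of Waddington-OT \citep{WOT}.

\citet[Experiments~2 and~3]{Nakano} reports that velocities read off from such
chains deteriorate as snapshots are added, because the matching noise is
divided by the time step. This is one of the arguments given there for a
global kernel estimator. It leaves open whether the \emph{trajectories}
deteriorate, and those experiments cannot decide the question. They take place
on the line, where optimal matchings are monotone and their composition does
not depend on the intermediate snapshots.

In higher dimensions each matching makes an error of about $N^{-1/d}$, the
distance between neighboring points. Successive errors are dependent, since
consecutive matchings share a snapshot. They might cancel as on the line, add
up linearly, or add up like the steps of a random walk. We prove that the last
alternative holds.

\paragraph{Related work.}
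\emph{One matching.}
The study of random matchings goes back to \citet{AKT}. The linearization of
the Monge--Amp\`ere equation that describes them was proposed by \citet{CLPS}
and justified in dimension two by \citet{AST}. \citet{GHO} developed a
large-scale regularity theory for transport from Lebesgue measure to a rough
measure. For smooth densities, \citet{Manole} showed that the matching is
within mean squared distance $O(N^{-2/d})$ of the Brenier map when $d\ge3$.
Summing this bound along a chain gives consistency for $M=o(N^{1/d})$. We know
of no earlier result beyond that range, and of no lower bound that grows with
the length of the chain.

\emph{Many marginals.}
\citet{BJ} identify limits of chained optimal plans on the line when the
marginals are known. In higher dimensions, optimal maps composed around a loop
need not give the identity; see \citet{AG} for this holonomy in the smooth
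case. The error studied here can be viewed as the holonomy produced by
sampling noise.

\emph{Estimators that pool the snapshots.}
\citet{Lavenant} proved consistency of a global entropic estimator, motivated
in part by data with many small snapshots. Minimax rates for velocity fields
are obtained in the preprints \citet{Minimax} and \citet{NearId}. These works
concern other estimators or other losses.

\paragraph{Our contribution.}
We prove matching upper and lower bounds for the sampling error of the chain
(Theorem~\ref{thm:rate}), and complete loss of memory beyond the threshold
(Theorem~\ref{thm:mix}). The proofs rest on three facts about a single
matching. Its local displacement has all moments at the scale $N^{-1/d}$. Its
mean is a gradient whose potential has bias of order $N^{-2/d}$. Most
importantly, if a function of a point and its surrounding cloud is nearly
preserved by the matching, then it is nearly a slowly varying function of the
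point alone. None of these facts requires stability of the matching under
perturbation, or the existence of its infinite-volume limit.

The device of following a tagged point together with its environment is
borrowed from \citet{KV}. Unless the curve is constant, our chain is not
stationary or reversible, so their variance bounds do not apply.

\paragraph{Outline.}
Section~\ref{sec:problem} states the problem and the results.
Section~\ref{sec:methods} studies a single matching, and
Section~\ref{sec:chain} proves the theorems. The displacement estimate is
proved in Appendix~\ref{app}.

\paragraph{Notation.}
Throughout, $d\ge2$ and $\T=\R^d/\mathbb Z^d$. Functions and point sets on $\T$
are identified with their periodic lifts. We put
\[
 \ell=N^{-1/d},\qquad L=1\ \text{ if }d\ge3,\qquad L=\log N\ \text{ if }d=2,
\]
and assume that $N$ is large. Constants $c,C>0$ depend only on $d$, on the
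curve, and on any integrability exponent in the statement. We write
$a\lesssim b$ for $a\le CL^Cb$. The centered Hardy--Littlewood maximal operator
in the space variable is $\cM$. It is bounded on $L^q(\T)$ for $q>1$, uniformly
for $q\ge2$. The subdifferential of a convex function $\phi$ is $\partial\phi$.

\section{Problem formulation}\label{sec:problem}

We make two assumptions.
\begin{enumerate}
\item[(A1)] $p\in C^\infty([0,1]\times\T)$ is positive, and each
$\mu_t=p(t,x)\,dx$ is a probability measure.
\item[(A2)] For $t_i=i/M$, $0\le i\le M$, the snapshot $\cX_i$ consists of $N$
points with law $\mu_{t_i}$. All $(M+1)N$ points are independent.
\end{enumerate}
The minimizer of \eqref{P} is the smooth field $u^*=\nabla\psi$, where
$\dv(p\nabla\psi)=-\partial_tp$. Let $\Phi_t$ be its flow.

\begin{prop}[\citealp{CE}]\label{prop:pop}
For $t,t'\in[0,1]$ there is a convex function $\phi$ on $\R^d$, unique up to a
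constant, such that $\phi-|x|^2/2$ is periodic and $S_{t,t'}=\nabla\phi$ pushes
$\mu_t$ to $\mu_{t'}$ on $\T$. The map $S_{t,t'}$ is the optimal map for the
cost $\dist^2$, and it is a smooth diffeomorphism.
\end{prop}

The linearized Monge--Amp\`ere operator is invertible modulo constants. By the
implicit function theorem, $S_{t,t'}(x)$ is therefore smooth in $(t,t',x)$. In
particular $\nabla^2\phi\ge2c_0I$ for some $c_0\in(0,1]$ independent of
$t,t'$, and $S_{t,t+h}=\mathrm{id}+hu^*(t,\cdot)+O(h^2)$ in $C^2$. Put
$\Psi_m=S_{t_{m-1},t_m}\circ\dots\circ S_{t_0,t_1}$. The discrete Gronwall
lemma shows that the first and second derivatives of $\Psi_m$ and
$\Psi_m^{-1}$ are bounded by $C$, and that
\begin{equation}\label{euler}
 \sup_x\dist(\Psi_m(x),\Phi_{t_m}(x))\le C/M .
\end{equation}

Let $T_i:\cX_{i-1}\to\cX_i$ be the bijection that minimizes
$\sum_x\dist(x,T_ix)^2$. It is almost surely unique. The estimator and its
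error are
\[
 \hat\Phi_m=T_m\circ\dots\circ T_1,\qquad
 \mathcal E_m=\E\,\frac1N\sum_{x\in\cX_0}
 \dist\bigl(\hat\Phi_m(x),\Phi_{t_m}(x)\bigr)^2 .
\]

\begin{thm}\label{thm:rate}
Suppose that {\rm(A1)} and {\rm(A2)} hold and $d\ge3$. There are $c,C,N_0>0$,
depending only on $d$ and $p$, such that for $N\ge N_0$ and $1\le m\le M$,
\begin{equation}\label{rate}
 c\min\{1,\,mN^{-2/d}\}\ \le\ \mathcal E_m\ \le\ C\bigl(mN^{-2/d}+M^{-2}\bigr).
\end{equation}
The lower bound remains true if $\Phi_{t_m}$ is replaced by any Borel map. In
particular, as $M,N\to\infty$,
\[
 \mathcal E_M\to0\quad\text{if and only if}\quad M=o(N^{2/d}).
\]
For $d=2$, \eqref{rate} holds with $c$ and $C$ replaced by $(\log N)^{-C}$ and
$(\log N)^C$.
\end{thm}

\begin{thm}\label{thm:mix}
Suppose that {\rm(A1)} and {\rm(A2)} hold and $N\to\infty$. If $d\ge3$, assume
$MN^{-2/d}\to\infty$. If $d=2$, assume $M\ge N(\log N)^C$ for a sufficiently
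large $C$. Then
\[
 \hat\pi:=\frac1N\sum_{x\in\cX_0}\delta_{(x,\hat\Phi_M(x))}
 \longrightarrow\mu_0\otimes\mu_1\qquad\text{weakly, in probability.}
\]
\end{thm}

\begin{rem}[Three regimes]
Let $d\ge3$ and $M\to\infty$. The case $m=1$ of \eqref{rate} shows that the
sampling error of the finite-difference velocity has mean square of order
$M^2N^{-2/d}$. For $M\ll N^{1/d}$, both velocities and trajectories are
recovered. For $N^{1/d}\ll M\ll N^{2/d}$, the velocities diverge but the
positions are still recovered. For $M\gg N^{2/d}$, the inferred coupling of the
endpoints forgets the dynamics. With a total budget of $n=(M+1)N$ points, the
condition for consistency is $M=o(n^{2/(d+2)})$.
\end{rem}

\section{Methods}\label{sec:methods}

Fix two times $t,t'$, in either order. Write $\mu=\mu_t=p\,dx$,
$\nu=\mu_{t'}$, $S=S_{t,t'}=\nabla\phi$ and
\[
 H=(\nabla^2\phi)^{-1},\qquad \cA f=-\dv(pH\nabla f).
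\]
All constants are uniform in $t,t'$. Let $\cA^{-1}$ be the inverse of $\cA$ on
functions of Lebesgue mean zero. We use the Calder\'on--Zygmund estimates
\begin{equation}\label{CZ}
 \|\cA^{-1}h\|_{W^{2,q}}\le C\|h\|_q,\qquad
 \|\nabla\cA^{-1}\dv F\|_q\le C\|F\|_q,\qquad 1<q<\infty .
\end{equation}

\subsection{A matching seen from one of its pairs}

Let $\bx$ and $\by$ be ordered clouds of $N-1$ points. Let $\QQ$ be the law
under which $(x,\bx)\sim\mu^{\otimes N}$ and $(y,\by)\sim\nu^{\otimes N}$ are
independent. We write $\|\cdot\|_q$ for the norm of $L^q(\QQ)$. For a function
of $x$ alone it is equivalent to the Lebesgue norm. Integration over $\by$ alone
under $\QQ$ is denoted by $\E_\by$, and similarly for the other variables. A
random variable $W\ge1$ is \emph{tame} if $\|W\|_q\lesssim1$ for every
$q<\infty$. Products, powers and conditional expectations of tame variables are
tame.

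Let $\cC=\cC(\bx,\by)$ be the set of pairs $(x,y)\in\T\times\T$ that can be
added to the optimal matching of $\bx$ and $\by$ without destroying optimality.
If the points of $(x,\bx)$ are distinct, a tie between two matchings imposes
one of countably many nontrivial affine equations on $(y,\by)$. So the optimal
matching is unique for almost all $(y,\by)$. By exchangeability,
\begin{equation}\label{norm}
 N\,\E_\by\,\nu\{y:(x,y)\in\cC\}=1
\end{equation}
for every such $(x,\bx)$. Define the probability measure
\[
 d\PP=N\,\mathbf 1_{\cC(\bx,\by)}(x,y)\,d\QQ .
\]
It is the law obtained by matching two independent samples of size $N$, tagging
a uniformly chosen pair $(x,y)$, and listing the other points in random order.
Each of $(x,\bx)$ and $(y,\by)$ has the same law under $\PP$ as under $\QQ$.

Let $\Gamma\subset\R^d\times\R^d$ consist of all lifts $(x_k,y_k)$ of the
matched pairs of $(\bx,\by)$ with $|x_k-y_k|=\dist(x_k,y_k)$. A
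\emph{potential} is a convex function $\hp$ such that $\hp-|x|^2/2$ is periodic
and $y_k\in\partial\hp(x_k)$ on $\Gamma$. Potentials exist by Kantorovich
duality.

\begin{lem}\label{lem:insert}
Fix $x\in\R^d$.
\begin{enumerate}
\item[\rm(a)] There is a potential $\hp$ such that every $y$ with
$(x,y)\in\cC$ has a lift in $\partial\hp(x)$.
\item[\rm(b)] If $\hp$ is a potential and $y\in\R^d$ satisfies
\begin{equation}\label{insert}
 \hp(x)+y\cdot(a-x)\le\hp(a)\qquad\text{for all lifted points $a$ of }\bx,
\end{equation}
then $(x,y)$ projects to an element of $\cC$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $(x,y)\in\cC$, a potential of the enlarged matching is a potential of
$\Gamma$ with a lift of $y$ as a subgradient at $x$. For every potential, the
periodic semiconvex function $\hp-|\cdot|^2/2$ is $C$-Lipschitz. Hence the
supremum of all potentials that vanish at $x$ is finite. It is again a
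potential, and its subdifferential at $x$ contains all of theirs.

(b) Put $h=|\cdot|^2/2-\hp$, a function on $\T$. For each matched pair, $x_k$
minimizes $\frac12\dist(\cdot,y_k)^2-h$. By \eqref{insert}, $x$ minimizes
$\frac12\dist(\cdot,y)^2-h$ on $\bx\cup\{x\}$. Summing over the $N$ target
points proves optimality.
\end{proof}

Call $(x,y)\in\R^d\times\R^d$ \emph{monotone} if $(y-y_k)\cdot(x-x_k)\ge0$ on
$\Gamma$. This holds whenever $y\in\partial\hp(x)$ for a potential $\hp$.
Define
\[
 R(x)=R(x,\bx,\by)=1\vee\frac1\ell
 \sup\bigl\{|y-Sx'|-c_0|x-x'|:(x',y)\text{ monotone}\bigr\}.
\]
Then $R(x')\le R(x)+|x-x'|/\ell$. For every monotone $(x',y)$ and every $x$,
\begin{equation}\label{local}
 |y-Sx'|\le\ell R(x'),\qquad
 c_0|x'-x|\le|y-Sx|+\ell R(x).
\end{equation}
The second inequality follows from $|Sx'-Sx|\ge2c_0|x'-x|$.

\begin{prop}\label{prop:tame}
The random variable $R(x,\bx,\by)$ is tame.
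\end{prop}

The proof is in Appendix~\ref{app}.

\subsection{The bias of one matching}

Under $\PP$, take the lift of $y$ nearest to $x$ and put $\xi=y-Sx$. The pair
$(x,y)$ is monotone, so $y\in\bar B(Sx,\ell R(x))$. Hence
\begin{equation}\label{xi}
 \E_\PP|\xi|^q\le CN\,\E_\QQ\bigl[(\ell R(x))^{q+d}\bigr]\lesssim\ell^q .
\end{equation}
Both $x$ and $S^{-1}y$ have law $\mu$, and
\begin{equation}\label{taylor}
 S^{-1}y-x=H(x)\xi+O(|\xi|^2),\qquad |S^{-1}y-x|\le C|\xi| .
\end{equation}

\begin{prop}\label{prop:bias}
There is a periodic Lipschitz function $\bar w$ with
$\E_\PP[\xi\mid x]=\nabla\bar w(x)$ and $\|\bar w\|_3\lesssim\ell^2$.
\end{prop}

\begin{proof}
Half the optimal cost of the $N$-point matching is a $C$-Lipschitz function of
$x$. Its gradient is $x-y$ almost everywhere, where $y$ is the partner of $x$.
Let $h(x)$ be its average over the other $2N-1$ points. Then
$\bar w=|x|^2/2-\phi-h$ is periodic and has the stated gradient. We normalize
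it to have mean zero.

For smooth $f$ we have the pointwise inequality of \citet{BH},
\[
 |f(x')-f(x)-\nabla f(x)\cdot(x'-x)|
 \le C|x'-x|^2\bigl(\cM|\nabla^2f|(x)+\cM|\nabla^2f|(x')\bigr).
\]
Apply it with $f$ periodic and $x'=S^{-1}y$, so that $\E_\PP[f(x')-f(x)]=0$.
By \eqref{xi}, \eqref{taylor} and H\"older's inequality,
\[
 \Bigl|\int\bar w\,\cA f\,dx\Bigr|
 =\bigl|\E_\PP[\nabla f(x)\cdot H(x)\xi]\bigr|
 \lesssim\ell^2\|f\|_{W^{2,3/2}} .
\]
The claim follows from \eqref{CZ} by duality.
\end{proof}

\subsection{Moving the tagged point}

Divide $\T$ into equal grid cubes of side between $\ell/2$ and $\ell$, and let
$Q_z$ be the cube containing $z$. Let $g(x,\bx)$ and $g'(y,\by,\bx)$ be bounded
Borel functions. The point is that $g'$ does not depend on $x$. Put
\[
 D=\E_\PP|g-g'|^2,\qquad
 \Delta(x,\bx)=N\,\E_\by\!\int\mathbf 1_\cC(x,y)\,|g-g'|\,d\nu(y).
\]
By \eqref{norm} and Jensen's inequality, $\|\Delta\|_2\le\sqrt D$. Let
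$G(z,\bx)$ be the smallest median of $g(\cdot,\bx)$ on $Q_z$ for Lebesgue
measure.

\begin{lem}\label{lem:move}
There is a function $\Xi(x,\bx)$ with $\|\Xi\|_{7/4}\lesssim\sqrt D$ such that,
for almost all $(x,\bx)$,
\[
 |g(x,\bx)-G(z,\bx)|\le\Xi(x,\bx)
 \qquad\text{whenever $Q_z$ equals or touches $Q_x$.}
\]
\end{lem}

\begin{proof}
Fix $(x,\bx)$ and drop $\bx$ from the notation. Put $B=\bar B(x,2\sqrt d\,\ell)$,
$s(a)=\min\{\ell,\dist(a,\bx)\}$ and $R_1=\E_\by R(x)^{2d}$.

Step (i). We claim that, with $W=CR_1^{d^2}$,
\begin{equation}\label{overlap}
 |g(a)-g(a')|\le W\bigl(\Delta(a)+\Delta(a')\bigr)
 \qquad\text{if $a\in B$, $s(a)>0$, }|a'-a|\le s(a)/W.
\end{equation}
Let $\hp$ be the potential of Lemma~\ref{lem:insert}(a) at $a$, and let $v$ be
the volume of $\partial\hp(a)$ divided by $\ell^d$. By \eqref{norm},
$\E_\by v\ge c$. By \eqref{local}, $\E_\by v^2\le CR_1$. The Paley--Zygmund and
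Markov inequalities give a set of clouds $\by$, of probability at least
$c/R_1$, on which $v\ge c$ and $R(x)\le CR_1$.

For such $\by$, the convex set $\partial\hp(a)$ has volume at least $c\ell^d$
and diameter at most $CR_1\ell$. It therefore contains a ball
$B(y_0,2\sigma)$ with $\sigma=c\ell R_1^{1-d}$. Let $y\in B(y_0,\sigma)$. For
all $z\in\R^d$ and $|a'-a|\le\ell$ we have
\begin{align*}
 \hp(z)&\ge\hp(a)+y\cdot(z-a)+\sigma|z-a|,\\
 \hp(a')&\le\hp(a)+y\cdot(a'-a)+CR_1\ell\,|a'-a| .
\end{align*}
The second line uses \eqref{local} for a subgradient at $a'$. If $z$ is a
lifted point of $\bx$ and $|a'-a|\le s(a)/W$, it follows that
\[
 \hp(a')+y\cdot(z-a')\le\hp(z)-\sigma s(a)+CR_1\ell\,|a'-a|\le\hp(z).
\]
By Lemma~\ref{lem:insert}(b), both $(a,y)$ and $(a',y)$ belong to $\cC$. The
set of $(y,\by)$ with this property thus has $\nu^{\otimes N}$-measure at least
$c\sigma^d/R_1\ge1/(NW)$. Integrating
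$|g(a)-g(a')|\le|g(a)-g'|+|g(a')-g'|$ over it gives \eqref{overlap}.

Step (ii). We join $x$ to most points of $B$ by steps of this kind. Let $n-1$
be the number of points $x_k$ of $\bx$ within distance $\ell$ of $B$, and let
$\theta=c/n$. Call $x'\in B$ good if $x'-x$ makes an angle at least $\theta$
with each $x_k-x$. Since $d\ge2$, the other points of $B$ have volume at most
$Cn\theta^{d-1}\ell^d$. This is less than a quarter of a grid cube if $c$ is
small.

If $x'$ is good, every $a$ on the segment $[x,x']$ satisfies
\[
 s(a)\ge c\,\theta\max\{|a-x|,\,s(x)\}.
\]
Define $\tau_0=0$, $\tau_1=c\theta s(x)/(W\ell)$ and
$\tau_{j+1}=\min\{1,(1+c\theta/W)\tau_j\}$, with $c$ small. Let $J$ be the
first index with $\tau_J=1$. These numbers do not depend on $x'$. Consecutive
points $a_j=x+\tau_j(x'-x)$ satisfy the condition in \eqref{overlap}, so
\[
 |g(x)-g(x')|\le2W\sum_{j=0}^J\Delta(a_j)\qquad\text{for good }x'.
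\]
For almost every $x$, the average of each $\Delta(a_j)$ over $x'\in B$ is at
most $\cM\Delta(x)$. By Markov's inequality,
\[
 |g(x)-g(x')|\le\Xi:=CWJ\,\cM\Delta(x)
\]
for all $x'\in B$ outside a set of volume less than half a grid cube. The same
bound then holds with $g(x')$ replaced by a median of $g$ on any grid cube
contained in $B$.

Step (iii). The variables $W$ and $n$ are tame. So is $1+\log(\ell/s(x))$,
because $\QQ(s(x)<\tau\ell)\le C\tau^d$. Hence $J$ is tame. H\"older's
inequality and the maximal inequality give
$\|\Xi\|_{7/4}\lesssim\|\Delta\|_2\le\sqrt D$.
\end{proof}

By the lemma, the values of $G$ on two touching cubes $Q,Q'$ satisfy
\begin{equation}\label{jump}
 \bigl|G|_Q-G|_{Q'}\bigr|\le\frac2{|Q|}\int_Q\Xi\,dx .
\end{equation}
Summing along paths of cubes gives, for $\Lambda\ge1$,
\begin{equation}\label{ball}
 \int_{B(z,\Lambda\ell)}|g(x,\bx)-G(z,\bx)|\,dx
 \le C\Lambda^{2d}\ell^d\,\cM\Xi(z,\bx).
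\end{equation}
The discrete $L^1$ Poincar\'e inequality on the grid, whose constant is
$C/\ell$, gives
\begin{equation}\label{global}
 \|g-\E_xg\|_1\lesssim\sqrt D/\ell .
\end{equation}

\subsection{Forgetting the cloud}

Lemma~\ref{lem:move} does not exclude that information about the cloud $\bx$
is passed on to $\by$. To exclude it, we show that most pairs of clouds leave
room for one more matched pair near any given place.

\begin{lem}\label{lem:room}
There are a tame variable $W(z,\bx)$ and a constant $b$ with the following
property. Let $0<\tau<1$ and $W\tau^{-b}\le\Lambda\le1/\ell$. With probability
at least $1-\tau$ over $\by$, there are balls $B\subset B(z,\Lambda\ell)$ and
$B'\subset B(Sz,\Lambda\ell)$ of radius $\ell/\Lambda$ such that
$B\times B'\subset\cC$.
\end{lem}

\begin{proof}
Step (i). We first put the clouds in general position. Let
$r_0=3\tau^{-1}\E_\by R(z)$ and $r=C_1r_0$, where $C_1$ is a large constant.
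On the event $R(z)\le r_0$, \eqref{local} will place all points used below in
$B(z,r\ell)$ or in $B(Sz,r\ell)$. Let $n-1$ be the number of points of $\bx$ in
$B(z,r\ell)$, and put
\[
 n'=Cr^d/\tau,\qquad \theta=c\,\tau n^{-d}r^{-2d},\qquad
 \sigma=c\,\theta\,(n')^{-2}n^{-d}r^{1-d}.
\]
By Chernoff's bound and a union bound over dyadic radii,
$1+\sup_{s\ge1}s^{-d}\#(\bx\cap B(z,s\ell))$ is tame. So each of $r$,
$1/\theta$ and $1/\sigma$ is at most a tame variable times a fixed power of
$1/\tau$. We choose $W$ and $b$ so that $W\tau^{-b}\ge Cr/(\sigma\theta)$. In
particular $r\ell\le1/4$.

For each nonempty set of at most $d$ points of $\bx\cap B(z,r\ell)$, fix a
hyperplane containing it. This gives a family $\mathcal H$ of at most $n^d$
hyperplanes that does not depend on $\by$. Each of the following holds with
probability at least $1-\tau/3$:
\begin{itemize}
\item $R(z)\le r_0$;
\item $\by$ has at most $n'$ points in $B(Sz,r\ell)$;
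\item for any two of these points $y_j,y_k$ and any $\Pi\in\mathcal H$, the
component of $y_j-y_k$ parallel to $\Pi$ has length at least $\theta\ell$.
\end{itemize}
Indeed, all three follow from Markov's inequality. The expected number of
triples violating the last one is at most $Cn^dr^{d+1}\theta^{d-1}$. Assume
from now on that all three hold.

Step (ii). We find a kink of a potential away from $\mathcal H$. Starting from
any potential $\hp_0$, put
\[
 \hp(x)=\max_{(x_k,y_k)\in\Gamma}\{\hp_0(x_k)+y_k\cdot(x-x_k)\}.
\]
The maximum is locally finite, and $\hp$ is a potential. Let $\Sigma$ be the
set where two different slopes $y_j,y_k$ attain the maximum. For
$x\in B(z,\ell)$, the segment from $x$ to $x+5c_0^{-1}r_0\ell\,e_1$ meets
$\Sigma$. Otherwise its endpoints would share a subgradient, contrary to
\eqref{local}. Thus, with $B_0=B(z,6c_0^{-1}r_0\ell)$, the set
$\Sigma\cap B_0$ has $(d-1)$-dimensional measure at least $c\ell^{d-1}$.

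This set lies in at most $(n')^2$ hyperplanes with normals $y_j-y_k$. Each of
them makes an angle with each $\Pi\in\mathcal H$ whose sine is at least
$\theta/(2r)$. So its part in $B_0$ within distance $\sigma\ell$ of $\Pi$ has
measure at most $C(r\ell)^{d-2}\sigma\ell r/\theta$. By the choice of $\sigma$,
there is $x_0\in\Sigma\cap B_0$ at distance more than $\sigma\ell$ from every
$\Pi\in\mathcal H$. Let $y_j\ne y_k$ be slopes attaining the maximum at $x_0$.

Step (iii). Consider
\[
 \chi(x,y)=\hp(x)+\max_a\{y\cdot(a-x)-\hp(a)\},
\]
where $a$ runs over the lifted points of $\bx$. By Lemma~\ref{lem:insert}(b),
$\chi(x,y)\le0$ implies $(x,y)\in\cC$. If $a$ attains the maximum, then $(a,y)$
is monotone, because on $\Gamma$
\[
 y\cdot(a-x_i)\ge\hp(a)-\hp(x_i)\ge y_i\cdot(a-x_i).
\]
The convex function $\chi(x_0,\cdot)$ is coercive. Let $y_0$ minimize it. Then
$x_0$ lies in the convex hull of the maximizers $a$ for $y_0$, and hence
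$(x_0,y_0)$ is monotone too. By \eqref{local}, the maximizers for any $y$ with
$|y-y_0|\le\ell$ lie within $Cr_0\ell$ of $x_0$. It follows that $\chi$ is
$Cr_0\ell$-Lipschitz on $B(x_0,\ell)\times B(y_0,\ell)$.

By Carath\'eodory's theorem, $x_0$ lies in a simplex whose vertices are
affinely independent maximizers for $y_0$. Since $x_0$ is far from
$\mathcal H$, the simplex has $d+1$ vertices and contains
$\bar B(x_0,\sigma\ell)$. On the simplex, convexity gives
\[
 \hp(x)\le\hp(x_0)-\chi(x_0,y_0)+y_0\cdot(x-x_0),
\]
because equality holds at the vertices. Add this inequality at $x=x_0\pm v$,
where $v$ has length $\sigma\ell$ and the direction of $y_j-y_k$. We obtain
\[
 -2\chi(x_0,y_0)\ge\hp(x_0+v)+\hp(x_0-v)-2\hp(x_0)
 \ge v\cdot(y_j-y_k)\ge\sigma\theta\ell^2 .
\]
So $\chi\le0$ on the product of the balls of radius $c\sigma\theta\ell/r$ about
$x_0$ and $y_0$.
\end{proof}

The two lemmas combine into the Poincar\'e inequality announced in the
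introduction.

\begin{prop}\label{prop:poincare}
Let $g(x,\bx)$ and $g'(y,\by)$ take values in $[-1,1]$, and let
$D=\E_\PP|g-g'|^2$. There is a smooth function $\bar g:\T\to[-1,1]$ such that
\[
 \|g-\bar g(x)\|_{3/2}+\ell\,\|\nabla\bar g\|_{3/2}\lesssim\sqrt D+\ell^2 .
\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:move} provides $G$ and $\Xi$ for $g$. With the two clouds
interchanged, it provides $G'$ and $\Xi'$ for $g'$. Apply
Lemma~\ref{lem:room} with $\tau=1/4$ and $\Lambda=4^bW(z,\bx)$, and suppose
first that $\Lambda\ell\le1$. When the balls $B,B'$ exist, average
\[
 |G(z,\bx)-G'(Sz,\by)|\le|G(z,\bx)-g|+|g-g'|+|g'-G'(Sz,\by)|
\]
over $(x,y)\in B\times B'$. By \eqref{ball}, the left side is at most
\[
 C\Lambda^{3d}\bigl(\cM\Xi(z,\bx)+\cM\Xi'(Sz,\by)\bigr)
 +C(\Lambda/\ell)^{2d}\int_{B(z,\Lambda\ell)}\int\mathbf 1_\cC|g-g'|\,dy\,dx .
\]
The $\by$-expectation of this expression is at most
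\[
 \Theta(z,\bx)=C\Lambda^{3d}
 \bigl(\cM\Xi(z,\bx)+\E_\by\cM\Xi'(Sz,\by)+\cM\Delta(z,\bx)\bigr),
\]
and $\|\Theta\|_{3/2}\lesssim\sqrt D$ because $\Lambda$ is tame. Thus
$|G(z,\bx)-G'(Sz,\by)|\le5\Theta$ with probability at least
$\frac34-\frac15>\frac12$ over $\by$. Let $\gamma(z)$ be the smallest median of
the random variable $G'(Sz,\by)$. We have shown that, in all cases,
\[
 |G(z,\bx)-\gamma(z)|\le5\Theta(z,\bx)+2\cdot\mathbf 1\{\Lambda\ell>1\}
 \le5\Theta(z,\bx)+2\Lambda^2\ell^2 .
\]
Since $\gamma$ does not depend on $\bx$, this gives
$\|G-\E_\bx G\|_{3/2}\lesssim\sqrt D+\ell^2$.

Let $\bar g$ be the convolution of $\E_\bx G$ with a standard mollifier of
radius $\ell/4$. By \eqref{jump}, on each grid cube $Q$,
\[
 |\bar g-\E_\bx G|+\ell|\nabla\bar g|\le\frac C{|Q|}\int_Q\E_\bx\Xi\,dx .
\]
Together with $|g-G|\le\Xi$, this proves the proposition.
\end{proof}

We record one more consequence of Lemma~\ref{lem:room}. Put
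$\Lambda_\tau=CL^C\tau^{-b-1}$, where $CL^C\ge\E_\QQ W$. If
$\Lambda_\tau\ell\le1$, every function $F(\bx,\by)$ with values in $[0,1]$
satisfies
\begin{equation}\label{decouple}
 \E_\QQ F\le4\tau+C\Lambda_\tau^{3d}\,\E_\PP F .
\end{equation}
Indeed, the conclusion of the lemma holds with $\Lambda=\Lambda_\tau$ outside
a set of $(z,\bx,\by)$ of probability $2\tau$. So, outside a set of $(\bx,\by)$
of probability $4\tau$, it holds for a set of $z$ of $\mu$-measure at least
$1/2$. Integrating over these $z$ shows that $\cC$ has volume at least
$c(\ell/\Lambda)^{2d}(\Lambda\ell)^{-d}$. The density of $(\bx,\by)$ under
$\PP$ with respect to $\QQ$ is $N(\mu\otimes\nu)(\cC)$, which is then at least
$c\Lambda^{-3d}$.

\section{Analysis of the chain}\label{sec:chain}

Choose $X_0$ uniformly from $\cX_0$, and put $X_i=\hat\Phi_i(X_0)$ and
$\omega_i=(X_i,\cX_i\setminus\{X_i\})$. The state $\omega_i$ is a function of
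$\omega_{i-1}$ and the fresh snapshot $\cX_i$, so $(\omega_i)$ is a Markov
chain. The matchings are bijections, so $X_i$ is uniform on $\cX_i$ given all
the snapshots. Hence $X_i\sim\mu_{t_i}$, and $(\omega_{i-1},\omega_i)$ has the
law $\PP$ for the times $t_{i-1},t_i$, up to the order of the untagged points.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Step (i). We begin with an estimate for one step. Let $g,g',D,\bar g$ be as in
Proposition~\ref{prop:poincare}, and let $\|f\|_{C^2(\T)}\le C$. By
\eqref{taylor} and Proposition~\ref{prop:bias},
\begin{align*}
 \E_\PP\bigl[g\,(f(S^{-1}y)-f(x))\bigr]
 &=\E_\PP\bigl[(g-\bar g)\nabla f\cdot H\xi\bigr]\\
 &\quad-\int\bar w\,\dv(\bar g\,pH\nabla f)\,dx+O(\E_\PP|\xi|^2).
\end{align*}
Use H\"older's inequality with exponents $3/2$ and $3$ in the first two terms.
By \eqref{xi} and Propositions~\ref{prop:bias} and~\ref{prop:poincare},
\begin{equation}\label{step}
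 \bigl|\E_\PP[g\,(f(S^{-1}y)-f(x))]\bigr|\lesssim\ell\sqrt D+\ell^2 .
\end{equation}

Step (ii). We prove the upper bound. Let $f$ be the sine or cosine of $2\pi$
times a coordinate, and put
\[
 f_i=f\circ\Psi_i^{-1},\qquad g_i=\E[f(X_0)\mid\omega_i],\qquad
 e=\E|f_m(X_m)-f(X_0)|^2 .
\]
The Markov property gives $g_i=\E[g_{i-1}\mid\omega_i]$. Therefore
$D_i:=\E|g_i-g_{i-1}|^2=\E g_{i-1}^2-\E g_i^2$, and
\[
 \sum_{i=1}^mD_i=\E|f(X_0)-g_m|^2\le e .
\]
The variables $f_m(X_m)$ and $f(X_0)$ have the same law. Using this, the Markov
property and \eqref{step}, we get
\begin{align*}
 \frac e2&=-\E\bigl[f(X_0)\,(f_m(X_m)-f(X_0))\bigr]
 =-\sum_{i=1}^m\E\bigl[g_{i-1}\,(f_i(X_i)-f_{i-1}(X_{i-1}))\bigr]\\
 &\lesssim\sum_{i=1}^m\bigl(\ell\sqrt{D_i}+\ell^2\bigr)
 \le\ell\sqrt{me}+m\ell^2 .
\end{align*}
Hence $e\lesssim m\ell^2$. Summing over the $2d$ choices of $f$ gives
$\E\dist(\Psi_m^{-1}X_m,X_0)^2\lesssim m\ell^2$. The Lipschitz bound on
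$\Psi_m$ and \eqref{euler} give the upper bound in \eqref{rate}.

Step (iii). We prove the lower bound. Let $f$ be one of the functions of Step
(ii). By (A1), its variance under each $\mu_t$ is at least some $v>0$. Put
$h_i=\E[f(X_m)\mid\omega_i]$ and $V_i=\Var h_i$ for $0\le i\le m$. Then $(h_i)$
is a martingale, and $\E|h_i-h_{i-1}|^2=V_i-V_{i-1}$. Apply
Proposition~\ref{prop:poincare} to $h_{i-1}$ and $h_i$, and then the
Poincar\'e inequality on $\T$ to $\bar g$. This gives
\[
 V_0\le V_{i-1}\le2\,\E|h_{i-1}-\E h_{i-1}|
 \lesssim\ell^{-1}\sqrt{V_i-V_{i-1}}+\ell .
\]
If $V_0\ge v/2$ and $N$ is large, then $V_i-V_{i-1}\gtrsim\ell^2$ for every
$i$. If $V_0<v/2$, then $V_m-V_0\ge v/2$. In both cases
$V_m-V_0\gtrsim\min\{1,m\ell^2\}$. Finally, for any Borel map $\Psi$,
\[
 4\pi^2\,\E\dist(X_m,\Psi(X_0))^2\ge\E|f(X_m)-f(\Psi(X_0))|^2
 \ge\E|f(X_m)-h_0|^2=V_m-V_0 .\qedhere
\]
\end{proof}

Theorem~\ref{thm:mix} concerns the coupling computed from one data set, rather
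than its average over data sets. Its proof needs two tagged points.

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Step (i). Choose two distinct points $X_0,X_0'$ of $\cX_0$ uniformly, and let
$X_i,X_i'$ be their images. Now let $\omega_i$ consist of $X_i$, $X_i'$ and the
other $N-2$ points of $\cX_i$. This is again a Markov chain. Fix a continuous
$f$ with $|f|\le1$ and $\int f\,d\mu_0=0$, and put
$g_i=\E[f(X_0)f(X_0')\mid\omega_i]$. Then $\E g_i=0$. As before
$\sum_i\E|g_i-g_{i-1}|^2\le1$, so there is an index $i$ with
$\E|g_i-g_{i-1}|^2\le1/M$. Put $\eta=(M\ell^2)^{-1/2}$.

Step (ii). Write $\omega_{i-1}=(x,\bx)$, where the second tagged point is the
first entry of $\bx$. Its partner is determined by the matching of $\bx$ and
$\by$. So $g_i$ is a function of $(y,\by,\bx)$, and \eqref{global} applies. It
shows that averaging $g_{i-1}$ over the position of the first tagged point
changes it by $\lesssim\eta$ in $L^1$. The same holds for the second tagged
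point, and for $g_i$ with the clouds interchanged. Averaging is an $L^1$
contraction. Hence there are mean-zero functions $Z$ and $Z'$ of the untagged
points of $\omega_{i-1}$ and $\omega_i$, respectively, with values in $[-1,1]$
and
\[
 \E|g_{i-1}-Z|+\E|g_i-Z'|+\E|Z-Z'|\lesssim\eta .
\]

Step (iii). Regard $F=|Z-Z'|/2$ as a function of two clouds of size $N-2$. For
clouds of size $N-1$, let $\tilde F$ be the average of $F$ over all ways of
deleting a matched pair. Indicating the sample size by a subscript, we have
$\E_{\PP_N}\tilde F\lesssim\eta$ and $\E_{\QQ_N}\tilde F=\E_{\PP_{N-1}}F$. Fix
$\tau\in(0,1)$ and put $\tau'=\tau\Lambda_\tau^{-3d}$. For large $N$, two
applications of \eqref{decouple} give
\[
 \E_{\QQ_{N-1}}F\le4\tau+C\Lambda_\tau^{3d}
 \bigl(4\tau'+C\Lambda_{\tau'}^{3d}\,\E_{\PP_N}\tilde F\bigr)
 \le C\tau+C\tau^{-C}L^C\eta .
\]
By hypothesis $L^C\eta\to0$, so $\E_{\QQ_{N-1}}F\to0$. Under $\QQ_{N-1}$ the
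variables $Z$ and $Z'$ are independent, and $\E Z=0$. Jensen's inequality gives
$\E|Z'|\to0$. Therefore $\E|g_M|\le\E|g_i|\to0$.

For any continuous $h$ with $|h|\le1$, it follows that
\[
 \E\Bigl(\int f\otimes h\,d\hat\pi\Bigr)^2
 \le\frac1N+\bigl|\E[g_M\,h(X_M)h(X_M')]\bigr|\longrightarrow0 .
\]
Also $\int1\otimes h\,d\hat\pi\to\int h\,d\mu_1$ in probability. Such products
span a dense subspace of $C(\T\times\T)$, and the theorem follows.
\end{proof}

\section{Conclusion}

The continuum limit and the large-sample limit of multi-marginal optimal
transport do not commute. For $d\ge3$, the ratio $M/N^{2/d}$ decides whether
chained matchings recover the least-action flow or an independent coupling.
Each matching adds variance of order $N^{-2/d}$ even without entropic
regularization. Beyond the threshold, snapshots must be pooled or skipped.

\emph{The critical regime.}
When $M/N^{2/d}$ has a positive finite limit, Theorem~\ref{thm:rate} shows that
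the trajectories stay random. We expect them to converge to a diffusion of
Nelson type with marginals $\mu_t$ and diffusivity proportional to $p^{-2/d}$.
We have not proved this.

\emph{Scope.}
We have not removed the logarithms in dimension two. The proofs use exact
matchings, equal sample sizes and a smooth positive density on the torus.
Entropic couplings and domains with boundary are not covered.

\appendix

\section{Proof of Proposition~\ref{prop:tame}}\label{app}

As in \citet{GHO}, we compare the matching with the linearized equation at
scales larger than its displacement. The passage to $L^q$ through maximal
functions is in the spirit of \citet{CP}. Besides \eqref{CZ}, we use two
classical facts.

The first is the J\"orgens--Calabi--Pogorelov theorem: a convex Alexandrov
solution on $\R^d$ of $\det\nabla^2v=\text{const}>0$ is a quadratic polynomial
\citep[Chapter~4]{Figalli}. For the second, let $\eta_s$ be the periodized
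Gaussian density with covariance $s^2I$, $0<s\le1$, and let
$f_{x,s}=\cA^{-1}\partial_i\eta_s(\cdot-x)$ for a coordinate $i$. Then
\begin{equation}\label{kernel}
 |\nabla^jf_{x,s}(z)|\le C(s+\dist(x,z))^{1-d-j},\qquad j=0,1,2 .
\end{equation}
This is the kernel estimate for the pseudodifferential operator
$\cA^{-1}\partial_i$ of order $-1$ \citep[Chapter~VI]{Stein}.

\begin{proof}
We use parameters $A$, $\varepsilon$, $q$, $\delta$, to be chosen in this
order. Here $A$ and $q\ge4$ are large, and $\delta\le\varepsilon$ are small. In
this proof, $c$ and $C$ do not depend on them unless a subscript says so. Norms
are taken on $\T$ with the clouds fixed.

Step (i). \emph{A partition and an envelope.} Let $\alpha$ and $\beta$ be the
empirical measures of $\bx$ and $S^{-1}\by$. Both come from independent points
with law $\mu$. Starting from $\T$, divide a dyadic cube whenever each of its
$2^d$ children $Q$ satisfies
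\begin{equation}\label{dense}
 |\alpha(Q)-\mu(Q)|+|\beta(Q)-\mu(Q)|\le\delta\mu(Q).
\end{equation}
Each cube of the final partition satisfies \eqref{dense}, and so contains a
point of $\bx$ and has diameter at least $c\ell$. Let $\rho(x)$ be the largest
diameter of a final cube whose closure contains $x$. A given dyadic cube $Q$ is
final with probability at most $C\exp(-c\delta^2N|Q|)$. Hence
\begin{equation}\label{rho}
 \E\|\rho\|_q^q\le C_{q,\delta}\,\ell^q .
\end{equation}
Fix a potential $\hp$ and let $w=\hp-\phi$, a periodic function. Put
\[
 |\partial w|(x)=\max_{y\in\partial\hp(x)}|y-Sx|,\qquad
 \kappa=\max\{|\partial w|,\rho/\delta\},\qquad
 K(x)=\max_z\{\kappa(z)-\varepsilon|x-z|\}.
\]
The function $\kappa$ is bounded and upper semicontinuous. Its envelope $K$ is
$\varepsilon$-Lipschitz, and $K\ge\kappa\ge\ell$ for small $\delta$.

Step (ii). \emph{The linearized equation.} For $(x_k,y_k)\in\Gamma$ put
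$\xi_k=y_k-Sx_k$. If $x$ lies in the same final cube $Q$ as $x_k$, then
$|x-x_k|\le\delta K(x)$ and $|\xi_k|\le2K(x)$. For smooth periodic $f$,
Taylor's formula gives
\[
 f(S^{-1}y_k)-f(x_k)=\nabla f(x)\cdot H(x)\xi_k+O\bigl(K(x)^2f^\sharp(x)\bigr),
\]
where $f^\sharp(x)$ is the supremum of $|\nabla f|+|\nabla^2f|$ on
$B(x,CK(x))$. Define $F$ on each final cube $Q$ by
\[
 \nabla w+F=\frac1{(N-1)\mu(Q)}\sum_{x_k\in Q}\xi_k .
\]
Average the Taylor formula over $x\in Q$ with respect to $\mu$, and then over
$k$. We obtain
\begin{equation}\label{linear}
 \int f\,d(\beta-\alpha)=\int\nabla f\cdot H(\nabla w+F)\,d\mu
 +O\Bigl(\int K^2f^\sharp\,dx\Bigr).
\end{equation}
We claim that
\begin{equation}\label{F}
 \|F\|_q\le C\delta^{1/q}\|K\|_q .
\end{equation}
Let $B=B(x_0,\lambda)$ with $\lambda=K(x_0)$. Then $\lambda/2\le K\le2\lambda$
on $5B$. By \eqref{dense}, for almost every $x\in B$,
\[
 |F(x)|\le C\delta\lambda+C\diam\partial\hp\bigl(\bar B(x,2\delta\lambda)\bigr)
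 \le C\lambda .
\]
Let $\mathfrak m$ be the distributional Laplacian of $\hp$, a nonnegative
measure. Convexity gives
\[
 \diam\partial\hp(\bar B(x,s))\le Cs^{1-d}\,\mathfrak m(\bar B(x,3s)).
\]
To see this, subtract a supporting affine function at $x$. The difference is
nonnegative and bounded on $\partial B(x,3s)$ by $3s$ times its radial
derivative. Subharmonicity then bounds it on $B(x,2s)$, and convexity bounds
its slope on $\bar B(x,s)$.

Moreover $\mathfrak m(4B)\le C\lambda^d$, since $|\nabla\hp-Sx_0|\le C\lambda$
on $5B$. By Fubini's theorem $\int_B|F|\le C\delta\lambda^{d+1}$, and so
$\int_B|F|^q\le C^q\delta\int_{B/5}K^q$. Vitali's covering lemma and
periodicity give \eqref{F}.

Step (iii). \emph{Rigidity at contact points.} We claim that if $\varepsilon$
is small enough in terms of $A$, then
\begin{equation}\label{rigid}
 K(x)=|\partial w|(x)=\lambda\quad\Longrightarrow\quad
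 A\lambda\le1\ \text{ and }\ |\eta_{A\lambda}*\nabla w(x)|\ge\lambda/2 .
\end{equation}
Otherwise there is a sequence of counterexamples with
$\delta\le\varepsilon\to0$. We may assume that $t$, $t'$ and $x$ converge, and
we pass to subsequences freely. For all $z$,
\begin{equation}\label{growth}
 |\partial w|(x+\lambda z)\le\lambda(1+\varepsilon|z|),\qquad
 \rho(x+\lambda z)\le\delta\lambda(1+\varepsilon|z|).
\end{equation}
Since $\lambda\le C$, we have $\sup\rho\to0$. By \eqref{dense}, $\alpha$ and
$\beta$ have the same weak limit as $\mu$. The uniqueness in
Proposition~\ref{prop:pop} shows that $\hp$ and $\phi$ have the same limit up
to constants. This limit is $C^1$, so the subgradients converge uniformly, and
$\lambda\to0$.

Now consider the convex functions
\[
 z\mapsto\lambda^{-2}\bigl(\hp(x+\lambda z)-\hp(x)-\lambda\,Sx\cdot z\bigr).
\]
By \eqref{growth} they converge locally uniformly to a convex function $v$.
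Its subgradients at $z$ lie within distance $1$ of $Pz$, where
$P=\lim\nabla^2\phi(x)$. Rescale $\Gamma$ in the same way, giving each pair the
mass $((N-1)\lambda^dp(x))^{-1}$. By \eqref{dense} and \eqref{growth}, the first
marginal converges vaguely to Lebesgue measure, and the second to its image
under $P$. By \eqref{growth} and the bi-Lipschitz bound on $S$, one point of a
rescaled pair stays bounded exactly when the other does. So a vague limit of
the rescaled plans has these marginals. It is carried by the graph of
$\partial v$.

Almost every point has only one preimage under $\partial v$. Hence
$|\partial v(E)|=|E|\det P$ for every Borel set $E$, that is, $v$ is an
Alexandrov solution. It follows that $v$ is quadratic, and so
$\nabla v(z)=Pz+e$ for a constant vector $e$. As $v$ is $C^1$, the rescaled
subgradients converge locally uniformly. Thus $|e|=1$ and
$\lambda^{-1}\nabla w(x+\lambda z)\to e$. By \eqref{growth} and dominated
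convergence, $\lambda^{-1}\eta_{A\lambda}*\nabla w(x)\to e$. This is a
contradiction.

Step (iv). \emph{A pointwise bound.} Put
\begin{align*}
 U&=\nabla\cA^{-1}\bigl(\beta-\alpha+\dv(pHF)\bigr),\\
 Z&=C\cM|\eta_\ell*U|+CA^{-1/2}\bigl(\cM(K^2)\bigr)^{1/2}+C_\delta\,\cM\rho .
\end{align*}
We claim that
\begin{equation}\label{contact}
 K(x)=\kappa(x)=\lambda\quad\Longrightarrow\quad Z\ge\lambda
 \ \text{ on }B(x,\lambda).
\end{equation}
If $\lambda=\rho(x)/\delta$, then $\cM\rho\ge c\delta^{d+1}\lambda$ on this
ball, and the claim holds. Otherwise \eqref{rigid} applies. Take $f=f_{x,s}$
with $s=A\lambda$ in \eqref{linear}. For large $A$ and small $\varepsilon$, the
radius in the definition of $f^\sharp(z)$ is at most $(s+\dist(x,z))/2$. By
\eqref{kernel} and the symmetry of $\cA$,
\[
 |\eta_s*(\nabla w-U)(x)|
 \le C\int\frac{K(z)^2\,dz}{(s+\dist(x,z))^{d+1}}
 \le\frac Cs\,\cM(K^2)(x')
\]
for every $x'\in B(x,\lambda)$. Since $s\ge2\lambda\ge2\ell$, the semigroup
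property gives $|\eta_s*U(x)|\le C\cM|\eta_\ell*U|(x')$. With \eqref{rigid} we
get
\[
 \frac\lambda2\le C\cM|\eta_\ell*U|(x')+\frac C{A\lambda}\cM(K^2)(x'),
\]
which implies \eqref{contact}.

Step (v). \emph{Absorption.} Given $x_0$, let $x$ attain the maximum that
defines $K(x_0)$. Then $\lambda:=\kappa(x)=K(x)\ge K(x_0)$ and
$|x-x_0|\le\lambda/\varepsilon$. By \eqref{contact},
$K(x_0)^{q/2}\le C\varepsilon^{-d}\cM(Z^{q/2})(x_0)$. The maximal inequality in
$L^2$ gives
\[
 \|K\|_q\le(C\varepsilon^{-2d})^{1/q}\|Z\|_q\le2\|Z\|_q
\]
once $q$ is large in terms of $\varepsilon$. By \eqref{CZ} and \eqref{F},
\[
 \|K\|_q\le\bigl(CA^{-1/2}+C_q\delta^{1/q}\bigr)\|K\|_q
 +C\|\eta_\ell*\nabla\cA^{-1}(\beta-\alpha)\|_q+C_\delta\|\rho\|_q .
\]
Choose $A$ with $CA^{-1/2}\le1/4$, then $\varepsilon$, then any sufficiently
large $q$, and finally $\delta$ with $C_q\delta^{1/q}\le1/4$. The first term on
the right is then absorbed.

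The components of $\eta_\ell*\nabla\cA^{-1}(\beta-\alpha)$ at $x$ are
$-\int f_{x,\ell}\,d(\beta-\alpha)$. By \eqref{kernel},
\[
 N^{-1}\|f_{x,\ell}\|_\infty\le C\ell,\qquad
 N^{-1}\|f_{x,\ell}\|_2^2\le C\ell^2L .
\]
Bernstein's inequality and \eqref{rho} now give
$\E\|K\|_q^q\le C_q(\ell\sqrt L)^q$.

Step (vi). \emph{Monotone pairs.} Let $(x,y)$ be monotone, with
$\xi=y-Sx\ne0$, and let $\lambda=K(x)$. By Step (i), there is a pair
$(x_k,y_k)\in\Gamma$ with $x_k$ within distance $2\delta\lambda$ of
$x+\lambda\xi/|\xi|$. It satisfies $|y_k-Sx|\le C\lambda$. Therefore
\[
 0\ge(y-y_k)\cdot(x_k-x)\ge(1-2\delta)\lambda|\xi|-C\lambda^2,
\]
and so $|\xi|\le C_2K(x)$ for a constant $C_2\ge1$. We may assume that
$\varepsilon$ was chosen with $C_2\varepsilon\le c_0$. Then $\ell R\le C_2K$
everywhere. By Step (v), $\E_\QQ R^q\le C_qL^{q/2}$ for all large $q$, and so
$R$ is tame.
\end{proof}

\end{document}
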